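# One Switched Link Reveals the Topology of Almost Every Unweighted Consensus Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a topology switch, made to expose a stealthy attack, also exposes the topology. We consider consensus networks of $N$ agents with unit weights, whose links are independent and have probabilities in $[N^{-1/50},1-N^{-1/50}]$. For large $N$, with probability at least $1-\exp(-N^{1/10}/3)$, the Laplacian spectra before and after adding or removing any one link determine the graph and that link up to relabeling. Consequently, with high probability and for generic states, noise-free velocity records of any two agents determine the network. For all but $o(N)$ choices of agent, one record suffices. The proof reduces the problem to invariant lattices and controls Laplacian eigenvectors over all fields simultaneously. The results concern identifiability and do not give an efficient algorithm.

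## I. Introduction

An attacker who knows the model of a multi-agent system can hide from its monitors, and a standard defense is to change the communication links. In the framework of Bahrami and Jafarnejadsani [1], a local observer triggers such a change and a control center sees its effect on a few velocities. That framework also requires that the topology not be reconstructable [1, Problem 1(ii)], and addresses this requirement through unobservability. However, a listener to the same velocities now hears the network in two configurations. This paper shows that, for unit weights, the smallest possible switch almost always gives the listener enough information to identify the whole graph.

*Literature review:* Switching defenses with velocity measurements were developed in [1], [2]. A few measured agents can reveal the Laplacian spectrum [3], [4], but cospectral graphs obstruct the step from spectrum to topology [5]. Feedback designs that protect the topology are studied in [6]. Whether one spectrum determines almost every graph [7] remains, to our knowledge, open. Two spectra determine a Jacobi matrix [8], but there the graph is a known path.

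The closest result is due to Xiang [9]. Following the approach through rational orthogonal matrices of Wang and Xu [10], it shows that the *adjacency* spectra of $G(N,1/2)$ and its complement determine the graph with probability tending to one. That theorem does not transfer to consensus dynamics, since the Laplacian spectrum of the complement carries no additional information. Moreover, the Seidel switching used in its proof does not conjugate Laplacians or preserve nonuniform link probabilities.

Like [9], we combine Fourier counting, resampling and inverse Littlewood–Offord arguments. The resampling is the neighbor reshuffling of Christoffersen, Luh, Nguyen and Wang [11]. We also adapt the lazy random walks of Tao and Vu [12], Wood's moment calculation [13], and Nguyen and Wood's use of a short list of candidate primes [14]. The versions needed here are proved in full.

*Statement of contributions:* First, we prove that two Laplacian spectra, differing by one link, determine almost every graph (Theorem III.3). This holds for all links simultaneously, allows unequal and polynomially small link probabilities, and has a stretched-exponential error bound. Second, we show that all but $o(N)$ agents of such a network see every mode (Proposition III.1). Finally, we deduce that exact velocity records generically disclose the unlabeled topology, although the system is unobservable (Theorem III.4).

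Section II formulates the problem, Section III presents the results, Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Preliminaries

**Notation.** The standard basis vectors are $\mathfrak e_i$, and $\mathbf 1$ is the all-ones vector. Throughout, $N$ is sufficiently large, implied constants are absolute, and
$$\theta=N^{-1/50},\qquad \ell=N^{1/10}.$$
An event holds *w.h.p.* if it fails with probability at most $N^{O(1)}e^{-\ell/2}$. This property is preserved under intersections of $N^{O(1)}$ events.

**Graph theory.** Graphs are simple and undirected, on $\mathcal V=\{1,\dots,N\}$, with adjacency entries $a_{ij}\in\{0,1\}$. The Laplacian acts on vectors over any abelian group by
$$(Lw)_i=\sum_j a_{ij}(w_i-w_j).$$
For a pair $\mathsf e$ of agents, $\mathcal G^{\mathsf e}$ is obtained from $\mathcal G$ by adding $\mathsf e$ if it is absent and removing it otherwise.

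### B. Problem Statement

**System model.** As in [1], the free dynamics and the measurements are
$$\dot x=v,\qquad \dot v=-\alpha L_{\sigma(t)}x-\gamma v,\qquad y=(v_i)_{i\in\mathcal M},\tag{1}$$
where $\alpha,\gamma>0$ and $\mathcal M$ is the set of monitored agents. Common translations of the positions are unobservable.

**Communication topology switching.** The normal mode has graph $\mathcal G$, and the safe mode has graph $\mathcal G^{\mathsf e}$.

**Assumption 1 (Random network).** The $a_{ij}$, $i<j$, are independent, with possibly different means in $[\theta,1-\theta]$.

**Assumption 2 (Listener's information).** The listener records $y$ exactly on two time intervals of free motion, one in each mode. The listener knows $N,\alpha,\gamma$, that weights are $0$ or $1$, and that one link was switched. The link, the states and the labels of the monitored agents are unknown. Any input may act between the intervals.

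**Problem 1 (Topology disclosure).** Decide whether the records determine $(\mathcal G,\mathsf e)$, up to relabeling, among all graphs on $N$ agents.

## III. Topology Disclosure under Link Switching

### A. Visibility of the Modes

**Proposition III.1 (Eigenvector entries).** Under Assumption 1:

1. W.h.p., $\mathcal G$ is connected, $L$ has simple spectrum, and every nonconstant eigenvector has pairwise distinct entries.
2. With probability $1-O(Ne^{-\sqrt\ell/2})$, there are at most $N^{19/20}$ agents at which some eigenvector vanishes.

*Proof:* See Appendix C. ∎

For $G(N,p)$ with fixed $p$, simple spectrum and the bound of one zero per eigenvector are due to [11].

### B. Reduction to a Lattice Problem

Label the switched pair $\{1,2\}$ and let $b=\mathfrak e_1-\mathfrak e_2$. Call a lattice $\Lambda\subset\mathbb Q^N\cap\mathbf 1^\perp$ *compatible* if it has integer inner products, is generated by vectors of squared norm $2$, contains $b$, and satisfies $L\Lambda\subseteq\Lambda$. Its *defect* is the finite group
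$$Y=\Lambda\big/\big(\Lambda\cap(\mathbb Z^N+\mathbb R\mathbf 1)\big),$$
on which $L$ acts.

**Lemma III.2 (Lattice of a competing graph).** Suppose the vectors $L^kb$, $k\ge0$, span $\mathbf 1^\perp$. Let $\mathcal G'$ have the same Laplacian spectra as $\mathcal G$ before and after switching $\{1,2\}$. Then either some isomorphism between $\mathcal G$ and $\mathcal G'$ preserves $\{1,2\}$, or some compatible lattice has nonzero defect.

*Proof:* The switched Laplacians are $L+\epsilon bb^\top$ and $L'+\epsilon' bb^\top$, where the signs agree by comparison of traces. The identity
$$\det(xI-L-\epsilon bb^\top)=\det(xI-L)\big(1-\epsilon b^\top(xI-L)^{-1}b\big)$$
gives $b^\top L^kb=b^\top L'^kb$ for all $k$. Hence $L'^kb\mapsto L^kb$ defines a rational isometry $Q$ of $\mathbf 1^\perp$, with $QL'=LQ$ and $Qb=b$. The lattice $\Lambda=Q(\mathbb Z^N\cap\mathbf 1^\perp)$ is compatible.

Suppose its defect is zero. Write a vector $g\in\Lambda$ of squared norm $2$ as $z+c\mathbf 1$, with $z$ integral and $|c|\le1/2$. Each $|g_i|\ge|c|$, so $Nc^2\le2$ and $\|z\|^2=2+Nc^2\le4$. Thus $|\mathbf 1^\top z|\le4$. The integer $Nc^2=(\mathbf 1^\top z)^2/N$ is therefore zero, and $g$ is integral.

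It follows that $Q$ permutes the vectors $\mathfrak e_i-\mathfrak e_j$. The images of the vectors $\mathfrak e_i-\mathfrak e_N$, $i<N$, have pairwise inner products $1$, so they all share their positive or their negative coordinate. Therefore $Q=\pm P$ on $\mathbf 1^\perp$ for a permutation matrix $P$, and $PL'=LP$, $Pb=\pm b$. ∎

**Remark (Relation to attack detectability).** For one switched link, the spanning hypothesis follows from conditions (ii)–(iii) of [1, Theorem III.3], because $L$ and $L\pm bb^\top$ generate the same subspace from $b$. The conditions imposed there for detection are thus what makes $Q$ rational.

### C. Identification from Two Spectra

**Theorem III.3 (Two spectra determine the graph).** Under Assumption 1, the following holds with probability at least $1-\exp(-N^{1/10}/3)$. For all pairs $\mathsf e,\mathsf e'$ and every graph $\mathcal G'$ such that
$$\operatorname{spec}L(\mathcal G')=\operatorname{spec}L(\mathcal G),\qquad \operatorname{spec}L(\mathcal G'^{\,\mathsf e'})=\operatorname{spec}L(\mathcal G^{\mathsf e}),$$
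there is an isomorphism $\mathcal G\to\mathcal G'$ taking $\mathsf e$ to $\mathsf e'$.

*Proof:* See Appendix D. ∎

The proof shows that a nonzero defect must be large, has no invariant subgroup of intermediate order, and has no large composition factor. These three properties are incompatible.

### D. Identification from Velocity Records

**Theorem III.4 (Loss of topology privacy).** Under Assumptions 1 and 2, the following holds with probability at least $1-\exp(-N^{1/20}/3)$. For every pair $\mathsf e$ there are a set of at most $2N^{19/20}$ exceptional agents and a finite union $\mathcal X$ of proper subspaces of $\mathbb R^{2N}$ such that the records determine $(\mathcal G,\mathsf e)$ up to relabeling whenever

1. $\mathcal M$ contains any two agents, or one nonexceptional agent, and
2. the states at the start of both intervals lie outside $\mathcal X$.

*Proof:* Every $\mathcal G^{\mathsf e}$ satisfies Assumption 1. By a union bound, we may assume Theorem III.3 for $\mathcal G$, and Proposition III.1 for $\mathcal G$ and all $\mathcal G^{\mathsf e}$. Call an agent exceptional if an eigenvector of $\mathcal G$ or $\mathcal G^{\mathsf e}$ vanishes there. Under condition 1, every eigenvector is nonzero at some monitored agent.

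The modal coordinate of an eigenvalue $\lambda\neq0$ satisfies $\ddot z+\gamma\dot z+\alpha\lambda z=0$. Let $\mathcal X$ be the union of the subspaces $z=\dot z=0$, over these modes of both graphs. Outside $\mathcal X$ we have $\dot z\not\equiv0$. The record, an exponential polynomial, then contains an exponent $s$ with $\lambda=-(s^2+\gamma s)/\alpha$, since different eigenvalues have disjoint sets of exponents.

Any network producing the same records must therefore have these $N-1$ distinct nonzero eigenvalues in each mode. Its two spectra agree with the true ones, and Theorem III.3 applies. ∎

For fixed times and a fixed intervening input, condition 2 holds for almost every initial state, because the flow is an invertible affine map.

## IV. Examples

*Case 1: uniform networks.* With all link probabilities $1/2$, Theorem III.3 covers all but a fraction $\exp(-N^{1/10}/3)$ of the labeled graphs.

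*Case 2: clustered or randomized networks.* Assumption 1 allows any partition into clusters, with link probability $1/2$ within clusters and $\theta$ between them. It also allows an arbitrary graph in which each pair is flipped independently with probability $\theta$.

*Case 3: no disclosure.* Take two nonisomorphic graphs with equal Laplacian spectra [7]. Join two new agents to every vertex of each, and switch the link between the new agents. The spectrum of a join depends only on the spectra of its parts, so the resulting nonisomorphic networks agree in both spectra. Hence Theorem III.3 cannot hold for every graph.

## V. Conclusions

In almost every large unweighted network, one switched link makes the topology identifiable from velocity records that leave the system unobservable. The result requires exact data and does not cover secret real weights or networks of bounded degree. These cases, and efficient reconstruction, remain open.

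## Appendix A: Anticoncentration of Eigenvectors

Characters take values in $\mathbb R/\mathbb Z$, and $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$. For an abelian group $A$ and $w\in A^N$, let $\langle w\rangle$ be the subgroup generated by the differences $w_i-w_j$. We use three terms:

- $A$ is *small* if $1<|A|\le e^{4\ell}$.
- An element $\lambda$ of a field is *large* if the subring $\mathbb Z[\lambda]$ has more than $2e^{2\ell}$ elements. In characteristic zero every element is large.
- For finite $A$, the vector $w$ is *balanced* if $|\sum_i\mathrm e(\chi(w_i))|\le N/2$ for every character $\chi\ne0$.

A balanced vector satisfies
$$\sum_i\sin^2\pi(\kappa-\chi(w_i))\ge N/4\qquad(\chi\neq0,\ \kappa\in\mathbb R/\mathbb Z).\tag{2}$$

Put $\mu=\theta^2/4$ and $\zeta=1/(\ell\mu)$, so that $\zeta=o(\mu)$. A *matching* $\mathcal T$ is a set of disjoint pairs $(i_k,j_k)$ of agents, with vertex set $T$. Its *steps* are $d_k=w_{i_k}-w_{j_k}$. Let $f$ be the law of $\sum_k\varepsilon_kd_k$, where the independent $\varepsilon_k$ equal $0,1,-1$ with probabilities $1-\mu,\mu/2,\mu/2$. Write $\rho=\rho(w,\mathcal T)=f(0)$. Since
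$$\hat f(\chi)=\prod_k\big(1-2\mu\sin^2\pi\chi(d_k)\big)\ge0,$$
we have $\rho-f(h)=2\int\hat f(\chi)\sin^2\pi\chi(h)\,d\chi$. Thus $f$ is symmetric, $f\le\rho$, and $\sqrt{\rho-f}$ is subadditive.

**Lemma A.1.** If $\xi_j$, $j\in T$, are independent Bernoulli variables with means in $[\theta^2,1-\theta^2]$, then for all $h,h'\in A$,
$$\mathbb P\Big(\sum_{j\in T}\xi_j(h-w_j)=h'\Big)\le\rho.$$

*Proof:* The Fourier factor of $j$ has modulus at most $(1-2\theta^2\sin^2\pi\chi(h-w_j))^{1/2}$. By the arithmetic–geometric mean inequality and $\sin^2(s-t)\le2\sin^2s+2\sin^2t$, the factors of $i_k,j_k$ have product at most $1-2\mu\sin^2\pi\chi(d_k)$. Integrate over $\chi$. ∎

**Lemma A.2.** Let $D\subseteq\mathcal V$, $|D|\ge\sqrt N$, and $\delta\ge e^{-5\ell}$. Every $w\in A^N$ has a matching in $D$, with at most $6\ell^2$ pairs, for which either $\rho\le\delta$ or the following holds. The set
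$$B=\{h:f(h)\ge(1-\zeta)\rho\}$$
contains $w_i-w_j$ for all $i,j\in D\setminus T$, has size at most $2/\rho$, and at least one of these is true:

(a) $|B|\le(1-\mu/2)/\rho$;

(b) the differences of $w$ on $D$ generate a group of order at most $(1+5\zeta)/\rho$.

*Proof:* Start with the empty matching. While $\rho>\delta$, move, if possible, to any matching in $D$ that has at most one more pair and multiplies $\rho$ by at most $1-1/\ell$. This stops within $6\ell^2$ moves. Suppose it stops with $\rho>\delta$.

Adding a step $d$ changes $\rho$ to $(1-\mu)\rho+\mu f(d)$, so all unmatched differences lie in $B$. By subadditivity, the sumset $kB$ has size at most $1/((1-k^2\zeta)\rho)$ for $k\le4$.

Suppose (a) fails. Then $|4B|<2|B|$. For $h\in3B$, the subsets $h+B$ and $B$ of $4B$ must meet, so $h\in2B$. Hence $H=2B$ is a subgroup, of order at most $(1+5\zeta)/\rho$. Moreover,
$$f(H)\ge(1-\mu/2)(1-\zeta)>1-\mu.$$
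A step outside $H$ would give $f(H)\le1-\mu$, by conditioning on the other steps. So all steps lie in $H$.

Take distinct $i_0,j_0\in D\setminus T$. Suppose a matched pair $(i,j)$ has its values outside $w_{i_0}+H$, and replace it by $(i,i_0),(j,j_0)$. Deleting the old step multiplies $\rho$ by at most $1/(1-\mu)$. Both new steps lie outside $H$, so their joint contribution lies in $H$ with probability at most $(1-\mu)^2+\mu^2$. The total factor is less than $1-1/\ell$, a contradiction. Thus (b) holds. ∎

**Lemma A.3.** W.h.p. both of the following hold.

1. If $A$ is small, $X\in\operatorname{End}A$, $c\in A$, $\langle w\rangle=A$, and $(Lw)_i=Xw_i+c$ for all but at most six $i$, then $w$ is balanced.
2. If $w$ has entries in a field, $(Lw)_i=\lambda w_i$ for all but at most six $i$, and $H=\langle w\rangle$ is small, then $\lambda H\subseteq H$.

*Proof:* For part 1, apply Lemma A.2 with $D=\mathcal V$ and $\delta=e^{-5\ell}$. Here $\rho\ge1/|A|>\delta$. There are $e^{O(\ell^3)}$ choices for $A,X,c$, the exceptional rows, the matching, an unmatched agent $i_0$, and $w$ on $T\cup\{i_0\}$. These determine $\rho$ and $B$.

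Fix $w$ and condition on all links except those between $T$ and its complement. The equations outside $T$ are then independent. By Lemma A.1, they hold with probability at most $\rho^{N-|T|-6}\le\rho^Ne^{O(\ell^3)}$.

In case (a) there are at most $|B|^N$ completions of $w$, for a total probability of at most $e^{O(\ell^3)}(1-\mu/2)^N$. In case (b), $\rho\le(1+5\zeta)/|A|$. Hoeffding's inequality bounds the number of unbalanced vectors by $4|A|^{N+1}e^{-N/16}$, for a total of $e^{-N/16+o(N)}$.

For part 2, the field has positive characteristic. Let $H'$ be generated by the differences over nonexceptional rows, and let $i_0$ be such a row. These rows have $\lambda w_i\in H$, so $\lambda H'\subseteq H$. Extend multiplication by $\lambda$ on $H'$ linearly to some $X\in\operatorname{End}H$. Part 1 applies to $w-w_{i_0}\mathbf 1$, with $c=\lambda w_{i_0}$. A character trivial on $H'$ vanishes at $N-6$ or more entries of this balanced vector, so it is zero. Hence $H'=H$. ∎

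The next lemma replaces a union bound over fields and eigenvalues.

**Lemma A.4.** Fix $Z\in\{0,\pm1\}^{N\times r}$ with $r\le N$, a matching $\mathcal T$, a set $R$ of at most six agents, and $0<\rho_0\le1$. Consider the event that some field $F$, $\lambda\in F$ and $\omega\in F^r$ give a vector $w=Z\omega$ with $\rho(w,\mathcal T)\le\rho_0$ and $(Lw)_i=\lambda w_i$ for $i\notin R$. Its probability is at most
$$N^{O(1)}\min(2^N,N^r)\,\rho_0^{\,N-|T|-r-8}.$$

*Proof:* Put $U=\mathcal V\setminus(T\cup R)$ and condition on all links except those between $T$ and $U$. The rows of $(L-xI)Z$ indexed by $U$ become independent random vectors over $\mathbb Z[x]$. Their minors have degree at most $N$ and coefficients of size $e^{O(N\log N)}$. Fix an ordering of the minors.

Choose $J\subseteq U$ with $|J|=k\le r$ and $i_1,i_2\in U$, and expose these rows. Define the following *candidate* ideals:

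- the zero ideal;
- $(P_1)$, for each prime factor $P_1\in\mathbb Z[x]$ of the first nonzero $(k+1)$-minor of the rows $J\cup\{i_1\}$;
- every prime ideal containing such a $P_1$ and the first $(k+1)$-minor $P_2$ of the rows $J\cup\{i_2\}$ that is not divisible by $P_1$.

There are $N^{O(1)}$ candidates. Indeed, there are $N^{O(1)}$ choices of $P_1$. If $P_1$ is a rational prime, then $P_2$ has at most $N$ irreducible factors modulo it. Otherwise $(P_1,P_2)$ contains the nonzero resultant, which has $N^{O(1)}$ prime divisors. Modulo each of them, the primitive polynomial $P_1$ has at most $N$ irreducible factors.

A *witness* for a candidate $\mathfrak q$ is a triple $(F,\lambda,\omega)$ such that evaluation at $\lambda$ kills $\mathfrak q$, the evaluated rows $J$ are linearly independent and annihilate $\omega$, and $\rho(Z\omega,\mathcal T)\le\rho_0$. If a witness exists, fix one using only the exposed rows. If all $(k+1)$-minors of the rows $J\cup\{i\}$ lie in $\mathfrak q$, then row $i$ annihilates this witness. By Lemma A.1, this happens for all unexposed $i$ with probability at most $\rho_0^{|U|-r-2}$.

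Now suppose the event occurs. Let $\mathfrak p$ be the kernel of evaluation at its $\lambda$, and let $J$ index a basis of the evaluated rows. The $(k+1)$-minors of all row sets $J\cup\{i\}$ lie in $\mathfrak p$. Either they all vanish, or they share a prime factor $P_1\in\mathfrak p$, or $\mathfrak p$ is a candidate of the third kind for suitable $i_1,i_2$. In each case some candidate inside $\mathfrak p$ contains them all and has a witness. Sum over $J,i_1,i_2$ and the candidates. ∎

**Lemma A.5.** W.h.p. the following holds over every field. If $\lambda$ is large, $w$ is nonconstant, and $(Lw)_i=\lambda w_i$ for all but at most six $i$, then every set $D$ with $|D|\ge N^{19/20}$ contains a matching with $\rho\le e^{-\ell}$. In particular, $w$ is nonconstant on $D$.

*Proof:* For a matching with $t\le6\ell^2$ pairs, define its *type* as the set of $c\in\{-2,\dots,2\}^t$ with $\sum c_kd_k=0$. A type is determined by the lattice it generates. A maximal independent subset generates a sublattice of index at most $(2\sqrt t)^t$, by Hadamard's inequality, and each further necessary generator at least halves the index. Hence there are $e^{O(\ell^4\log N)}\le e^{O(\sqrt N)}$ types.

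The type determines $\rho$ and a list of vectors in $\{0,\pm1\}^t$ representing the elements of $B$. So, when Lemma A.2 ends with $\rho>\delta$, we can write $w=Z\omega$. Here $\omega$ lists the entries on $T$, on $\mathcal V\setminus D$, and at one unmatched agent of $D$. Given these sets, the matching and its type, there are at most $|B|^{|D|}$ choices of $Z$.

First take $D=\mathcal V$ and $\delta=e^{-2\ell}$, and suppose $\rho>\delta$. In case (b), Lemma A.3 makes $\langle w\rangle$ a nonzero $\lambda$-invariant subgroup of the field, of order at most $2e^{2\ell}$. This is impossible for large $\lambda$. In case (a), $r=O(\ell^2)$, and Lemma A.4 bounds the total probability by $e^{O(\sqrt N)}(1-\mu/2)^N$. Thus, w.h.p., every relevant $w$ has a matching $\mathcal T_0$ with at most $6\ell^2$ pairs and $\rho(w,\mathcal T_0)\le e^{-2\ell}$.

Next take any $D$ as in the statement and $\delta=e^{-\ell}$. If $\rho>\delta$, then $|B|\le2e^\ell$ and $r=N-|D|+O(\ell^2)$. Apply Lemma A.4 to this $Z$ and the matching $\mathcal T_0$. For each $D$, the probability is at most
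$$2^Ne^{O(\sqrt N)}(2e^\ell)^{|D|}e^{-2\ell(|D|-O(\ell^2))}\le\exp\big(O(N)-N^{21/20}\big).$$
Sum over $D$. ∎

## Appendix B: Small Invariant Subgroups

For $A=\bigoplus_k\mathbb Z/m_k$, let $a(A)=\prod_{k<l}\gcd(m_k,m_l)$. This is the number of alternating bilinear forms $A\times A\to\mathbb R/\mathbb Z$. Write $A[m]=\{h:mh=0\}$.

For a set $\mathcal P$ of disjoint pairs of agents, let $S=S_{\mathcal P}$ have as columns the indicator vectors of these pairs and of the remaining single agents.

**Lemma B.1.** If $A$ is small and $w\in A^N$ is a fixed balanced vector, then $S^\top Lw$ takes each value with probability at most $2a(A)|A|^{1+|\mathcal P|-N}$.

*Proof:* For a vector of characters $\varphi\in\hat A^N$, put
$$\tau_{ij}=(\varphi_i-\varphi_j)(w_i-w_j),\qquad E(\varphi)=\sum_{i<j}\sin^2\pi\tau_{ij}.$$
Since $\sum_i\varphi_i((Lw)_i)=\sum_{i<j}a_{ij}\tau_{ij}$, Fourier inversion bounds the probability by $|A|^{|\mathcal P|-N}\sum_\varphi e^{-\theta E(\varphi)}$.

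*Terms with $E>\ell^4$.* By Hoeffding's inequality for a random subset, there is a set $T$ of $m=\lceil\ell^2\rceil$ agents on which every sum in (2) is at least $m/8$. Fix $\varphi$ on $T$ and let $i\notin T$. By the triangle inequality, at most one value of $\varphi_i$ gives $\sum_{j\in T}\sin^2\pi\tau_{ij}<m/32$. Therefore
$$\sum_\varphi e^{-\theta E(\varphi)/2}\le|A|^m\big(1+|A|e^{-\theta m/64}\big)^N=e^{O(\ell^3)}.$$
These terms thus contribute at most $e^{O(\ell^3)-\theta\ell^4/2}=o(1)$.

*Terms with $E\le\ell^4$.* For an integer vector $c$ with $\|c\|_1=O(\ell)$,
$$\sum_j\sin^2\pi\Big(\sum_ic_i\tau_{ij}\Big)=O(\ell^6)<N/4.$$
By (2), for such $c$,
$$\sum_ic_i\tau_{ij}=\kappa-\chi(w_j)\ \text{ for all }j\quad\Longrightarrow\quad\chi=0.\tag{3}$$
If also $\sum c_i=0$ and $\sum c_iw_i=0$, then (3) applies with $\chi=\sum c_i\varphi_i$. So each such relation among the $w_i$ holds among the $\varphi_i$.

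Every element of $A$ is a sum of $\lceil4\ell\rceil$ differences of $w$, because a random difference has nontrivial Fourier coefficients at most $1/4$. Replace each $w_i$ by $\varphi_i$ in these sums. By the transfer of relations, this defines a homomorphism $\psi:A\to\hat A$ with $\psi(w_i-w_j)=\varphi_i-\varphi_j$.

Put $q(h)=\psi(h)(h)$ and $\beta(h,h')=\psi(h)(h')+\psi(h')(h)$. Then
$$\tau_{ij}-\tau_{i'j}=q(w_i)-q(w_{i'})-\beta(w_i-w_{i'},w_j),$$
so (3) gives $\beta=0$. Now $q$ is a character and $\tau_{ij}=q(w_i)-q(w_j)$, so (3) gives $q=0$. Hence $\psi$ is alternating. As $\psi$ and $\varphi_1$ determine $\varphi$, there are at most $a(A)|A|$ such terms. ∎

**Lemma B.2.** Let $A$ be small and $\Phi(w)=(\sum_iw_i,\sum_iw_i\otimes w_i)$. If at least $N/2$ entries of $w$ are independent and uniform, and the others are fixed, then $\Phi(w)$ takes each value with probability at most $2|A[2]|/(|A|^2a(A))$.

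*Proof:* In coordinates, $\Phi$ lies in $A\oplus\bigoplus_{k\le l}\mathbb Z/\gcd(m_k,m_l)$, a group of order $|A|^2a(A)=e^{O(\ell^2)}$. Its characters correspond to expressions
$$P(h)=\sum_k\frac{c_kh_k}{m_k}+\sum_{k\le l}\frac{c_{kl}h_kh_l}{\gcd(m_k,m_l)}\pmod 1.$$
If the bilinear form $P(h+h')-P(h)-P(h')$ is nonzero, its radical has index at least two, so $|\mathbb E\,\mathrm e(P(h))|^2\le1/2$. Otherwise $P$ is a character, and the mean is zero unless $P\equiv0$. That requires $c_{kl}=0$ for $k<l$, $2c_{kk}=0$, and $c_k=-c_{kk}$, which leaves at most $|A[2]|$ choices. Fourier inversion gives the bound $|A[2]|/(|A|^2a(A))+2^{-N/4}$. ∎

**Lemma B.3.** W.h.p., no compatible lattice has a small defect, and no defect has an $L$-invariant subgroup with order in $(e^\ell,e^{4\ell}]$.

*Proof:* Let $Y'$ be a small invariant subgroup of a defect $Y$, and let $A$ be its character group. Define $w_i\in A$ by $w_i(g)=g_i-g_1\bmod1$. These characters separate points, so they generate $A$. Also $w_1=w_2=0$, since $b^\top g\in\mathbb Z$. If $X$ is dual to the action of $L$ and $c=(Lw)_1$, then
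$$(Lw)_i=Xw_i+c\ \text{ for all }i,\qquad X\sum_iw_i+Nc=0.\tag{4}$$
By Lemma A.3, $w$ is balanced.

If $Y'=Y$, some $g\in\Lambda$ of squared norm $2$ defines a nonzero character of $A$. Then (2) gives $N/4\le\sum_i\sin^2\pi g_i\le2\pi^2$, which is false. This proves the first claim.

For the second, let $g^k\in\Lambda$ represent generators of a cyclic decomposition of $Y'$, with orders $m_k$. The coordinates of $w$ are the reductions of the integer vectors $z^k=m_k(g^k-g^k_1\mathbf 1)$. With $s_k=\mathbf 1^\top z^k$,
$$z^k\cdot z^l=m_km_l\,g^k\cdot g^l+s_ks_l/N.$$
Write $N=N_1N_2^2$ with $N_1$ squarefree. Taking $k=l$ shows that $s_k=N_1N_2t_k$ for integers $t_k$. Hence
$$\Phi(w)=(N_1N_2t,\ N_1t\otimes t)\quad\text{for some }t\in A.\tag{5}$$

There are at most $|A|$ such values of $\Phi$. If $N$ is even, there are at most $|A|/|A[2]|$. Indeed, for even $N_1$ the value depends only on $t$ modulo $A[2]$. For odd $N_1$ and even $N_2$, the congruence $h^2\equiv h\pmod2$ in each coordinate of even order forces $t\in2A$.

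Fix $A$. We count triples $(w,X,c)$ that satisfy (4) and (5), with $w$ balanced and $w_1=w_2=0$. Given $w$ and $X$, there are at most $|A[N]|$ choices of $c$. By Lemmas B.1 and B.2, for either parity of $N$, the expected count is at most
$$|\operatorname{End}A|\cdot|A|^{N-2}\cdot\frac{2|A[2N]|}{|A|\,a(A)}\cdot2a(A)|A|^{1-N}=\frac{4|\operatorname{End}A|\,|A[2N]|}{|A|^2}.$$
The group $\operatorname{Aut}A$ acts freely on these triples. So the probability that a triple exists for some small $A$ with $|A|>e^\ell$ is at most
$$4e^{-\ell/2}\sum_A\frac{|\operatorname{End}A|}{|\operatorname{Aut}A|}\,\frac{|A[2N]|}{|A|^{3/2}}.$$

Extend the sum to all finite abelian groups, so that it factors over primes. For $A=\bigoplus_j(\mathbb Z/p^j)^{r_j}$,
$$\frac{|\operatorname{End}A|}{|\operatorname{Aut}A|}=\prod_j\prod_{k=1}^{r_j}(1-p^{-k})^{-1}\le4^{\#\{j:r_j>0\}}.$$
The factor at $p$ is thus at most $\prod_{j\ge1}(1+4\sum_{r\ge1}p^{-jrs})=1+O(p^{-s})$, where $s=1/2$ if $p\mid2N$ and $s=3/2$ otherwise. The product is $N^{O(1)}$. ∎

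## Appendix C: Proof of Proposition III.1

For $S=S_{\mathcal P}$ and $\lambda$ in a field, define
$$K_{\mathcal P}(\lambda)=\{w\in\operatorname{Im}S:S^\top(L-\lambda I)w=0\},\qquad C_{\mathcal P}(x)=\det\big(S^\top(xI-L)S\big).$$
These describe the network with each pair of $\mathcal P$ merged. Vectors in $K_{\mathcal P}(\lambda)$ satisfy the eigenvalue equation at every unpaired agent.

**Lemma C.1.** Let $\mathcal P'=\mathcal P\cup\{\{r,s\}\}$, where $r,s$ are unpaired in $\mathcal P$ and $|\mathcal P'|\le3$.

1. We have $K_{\mathcal P}(\lambda)\cap\{w_r=w_s\}\subseteq K_{\mathcal P'}(\lambda)$. Equality holds if some $z\in K_{\mathcal P}(\lambda)$ has $z_r\ne z_s$.
2. Choose, as a function of $S_{\mathcal P'}^\top LS_{\mathcal P'}$, a list of $N^{O(1)}$ nonconstant vectors $w\in K_{\mathcal P'}(\lambda)$, each with its own field and large $\lambda$. W.h.p., none lies in the corresponding $K_{\mathcal P}(\lambda)$.

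*Proof:* The inclusion in part 1 is immediate. For $w\in K_{\mathcal P'}(\lambda)$, symmetry gives
$$0=w^\top(L-\lambda I)z=(z_r-z_s)\,((L-\lambda I)w)_r,$$
which proves the equality.

For part 2, condition on $a_{rs}$, all links avoiding $r,s$, and the sums $a_{rj}+a_{sj}$ for $j\ne r,s$. This fixes the list and the set $D$ of $j$ whose sum is $1$. Each $j$ belongs to $D$ independently with probability at least $\theta$, so $|D|\ge N^{19/20}$ w.h.p.

The variables $a_{rj}$, $j\in D$, remain independent, with means in $[\theta^2,1-\theta^2]$. By Lemma A.1, a listed vector having a matching in $D$ with $\rho\le e^{-\ell}$ satisfies row $r$ with conditional probability at most $e^{-\ell}$. By Lemma A.5, w.h.p. every listed vector has such a matching. ∎

*Proof of Proposition III.1, part 1.* Any two agents have a common neighbor w.h.p., so $\mathcal G$ is connected. For every $\mathcal P'$, list one nonzero vector from each nonzero real space $K_{\mathcal P'}(\lambda)$ with $\lambda\neq0$. These vectors are nonconstant. By Lemma C.1, w.h.p. no real $\lambda\ne0$ and no choice of $\mathcal P,\mathcal P'$ give
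$$0\ne K_{\mathcal P'}(\lambda)\subseteq K_{\mathcal P}(\lambda).\tag{6}$$

Suppose $|\mathcal P|\le2$, $\lambda\ne0$ and $\dim K_{\mathcal P}(\lambda)\ge2$. By Lemma A.5, a vector in this space separates two unpaired agents. Part 1 of Lemma C.1 then yields (6), a contradiction. Also, $K_{\mathcal P}(0)$ consists of the constants. Since the pencil is symmetric and $S^\top S$ is positive definite,
$$C_{\mathcal P}\text{ is squarefree over }\mathbb Q\text{ for }|\mathcal P|\le2.\tag{7}$$
In particular, $L$ has simple spectrum. A nonconstant eigenvector with $w_r=w_s$ would span $K_{\{\{r,s\}\}}(\lambda)$, which again gives (6). ∎

*Proof of part 2.* Eigenvectors of algebraically conjugate eigenvalues have the same zeros, and by part 1 each has at most one. Eigenvalues of degree above $\sqrt\ell$ therefore account for at most $N/\sqrt\ell=N^{19/20}$ agents.

Suppose an eigenvector vanishes at agent $m$, and its eigenvalue has minimal polynomial $P$ of degree $d\le\sqrt\ell$. The lattice $W=\mathbb Z^N\cap\ker P(L)$ has rank $d$ and is orthogonal to $\mathbf 1$ and $\mathfrak e_m$. Put $t=\lceil e^{\sqrt\ell}\rceil$. The group $(tI-L)^{-1}W/W$ embeds in $(\mathbb Q/\mathbb Z)^N$, has at most $d$ generators, and has order $P(t)\in[(t-N)^d,t^d]$. So it has an element of some order $M\in[t/2,e^{4\ell}]$.

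This gives $w\in(\mathbb Z/M)^N$ with
$$\langle w\rangle=\mathbb Z/M,\qquad w_m=0,\qquad \sum_iw_i=0,\qquad Lw=tw.$$
It is balanced by Lemma A.3. By Lemma B.1, the expected number of such balanced vectors is at most $M^{N-2}\cdot2M^{1-N}=2/M$. The units of $\mathbb Z/M$, of which there are at least $\sqrt{M/2}$, act freely on them. Summing over $M$ and $m$ gives probability $O(Nt^{-1/2})$. ∎

## Appendix D: Proof of Theorem III.3

**Lemma D.1.** W.h.p., $C_{\mathcal P}\not\equiv0\pmod2$ for all $|\mathcal P|\le2$.

*Proof:* Let $q=2^{\lceil2\ell\rceil}$ and fix $\lambda$ with $\mathbb F_2(\lambda)=\mathbb F_q$. If $C_{\mathcal P}\equiv0$, there are at least $q-1$ nonzero vectors $w\in K_{\mathcal P}(\lambda)$. Each is nonconstant. By Lemma A.3, $\langle w\rangle=\mathbb F_q$ and $w$ is balanced.

Summing the equations gives $\sum w_i=0$, hence $w^\top w=0$. Distinct Galois conjugates of $w$ belong to distinct eigenvalues of a symmetric pencil, so they are orthogonal. The coordinate vectors of $w$ over $\mathbb F_2$ are linear combinations of these conjugates. Therefore $\Phi(w)=0$ for the additive group $A=\mathbb F_q$.

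By Lemmas B.1 and B.2, the expected number of balanced solutions with $\Phi=0$ is at most
$$q^{N-|\mathcal P|}\cdot\frac2{q\,a(A)}\cdot2a(A)q^{1+|\mathcal P|-N}=4.$$
Markov's inequality gives the bound $4/(q-1)$. ∎

Call $w$ *isotropic* if $w\ne0$ and $w^\top w=0$.

**Lemma D.2.** W.h.p., for every prime $p$ and every large $\lambda\in\overline{\mathbb F}_p$, no isotropic vector satisfies $Lw=\lambda w$ and $w_1=w_2$.

*Proof:* For $|\mathcal P|\le2$, call $(p,\lambda)$ *critical* if $\lambda$ is large and $K_{\mathcal P}(\lambda)$ contains an isotropic vector. Such a vector is nonconstant, since a constant one would force $\lambda=0$ and $p\mid N$.

Suppose $C_{\mathcal P}$ is squarefree over $\mathbb Q$ and nonzero modulo $2$. We claim there are $N^{O(1)}$ critical pairs. Each prime contributes at most $N$. For odd $p$, the operator $(S^\top S)^{-1}S^\top LS$ is self-adjoint for the nondegenerate form $S^\top S$. Its generalized eigenspaces are mutually orthogonal, so each is nondegenerate. An isotropic eigenvector therefore requires a multiple root. Hence $p$ divides the discriminant of $C_{\mathcal P}$, a nonzero integer of size $\exp(N^{O(1)})$. This proves the claim.

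Both conditions on $C_{\mathcal P}$ depend only on $S^\top LS$, and they hold w.h.p. by (7) and Lemma D.1. We take the lists below to be empty when they fail.

Let $\mathcal P=\{\{1,2\}\}$. For every $\mathcal P'=\mathcal P\cup\{\{r,s\}\}$, list one isotropic vector for each critical pair of $\mathcal P'$. By Lemma C.1, w.h.p. none lies in $K_{\mathcal P}(\lambda)$.

It follows that $K_{\mathcal P}(\lambda)$ has at most two isotropic lines for every large $\lambda$. Otherwise it has dimension at least three, or it is a plane on which the quadratic form vanishes. In either case, each of its hyperplanes contains an isotropic vector, since the field is algebraically closed. By Lemma A.5 and part 1 of Lemma C.1, some $K_{\mathcal P'}(\lambda)$ is such a hyperplane. Its listed vector would then lie in $K_{\mathcal P}(\lambda)$.

We can therefore list one vector from every isotropic line at every critical pair of $\mathcal P$, using the empty list if some space has more than two such lines. Apply Lemma C.1 to $\emptyset\subset\mathcal P$. W.h.p. no listed vector is an eigenvector of $L$, whereas any vector as in the statement would be a multiple of a listed one. ∎

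*Proof of Theorem III.3.* Fix $\mathsf e$ and relabel both graphs so that $\mathsf e=\mathsf e'=\{1,2\}$. Assume part 1 of Proposition III.1 and the conclusions of Lemmas B.3 and D.2. The vectors $L^kb$ then span $\mathbf 1^\perp$. By Lemma III.2, it suffices to show that every compatible lattice $\Lambda$ has defect $Y=0$.

Let $x$ act as $L$. Then $Y$ is a quotient of the finite $\mathbb Z[x]$-module $Y_0=(\Lambda+\mathbb Z^N)/\mathbb Z^N$. Each composition factor of $Y$ has the form $\mathbb Z[x]/(p,P)$, with $P$ irreducible modulo $p$. The submodule of $Y_0$ annihilated by this maximal ideal is nonzero.

The map $g\mapsto pg\bmod p$ identifies that submodule with an $L$-invariant subspace of $\mathbb F_p^N$ annihilated by $P(L)$. Since $\Lambda$ has integer inner products and contains $b$, all inner products in this subspace vanish, and its vectors satisfy $w_1=w_2$. Over $\overline{\mathbb F}_p$, it contains an isotropic eigenvector whose eigenvalue is a root of $P$. By Lemma D.2, this root is not large. Thus every composition factor of $Y$ has order at most $2e^{2\ell}$.

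If $Y\neq0$, then $|Y|>e^{4\ell}$ by Lemma B.3. The first term of an ascending composition series with order above $e^\ell$ has order at most $2e^{3\ell}\le e^{4\ell}$. This contradicts Lemma B.3, so $Y=0$. A union bound over $\mathsf e$ leaves failure probability $N^{O(1)}e^{-\ell/2}\le e^{-\ell/3}$. ∎
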